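\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Qro}{{\sf Q}}
\newcommand{\D}{\Delta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rem}[1]{\medskip\noindent\underline{\textbf{#1:}}}

\title{Low-rate sampling and the limits of estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random walk with unknown step density is observed up to time $t$ only through
the successive times at which it gains an amount $\D$. This experiment is shown
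to be asymptotically equivalent to a $k$-dimensional Gaussian experiment for the
first $k$ cumulants of the passage time if and only if $t=o(\D^{k})$. As a
result, the minimax risk for the drift is found, with a constant that depends on
the position of $\D$ among the scales $t^{1/k}$, and distribution-free efficient
estimation is shown to require $\D\gg\sqrt t$. Efficient estimators are obtained
below this barrier for parametric models, for nonnegative steps and for sensor
networks.
\end{abstract}

\section{Introduction}
\subsection{Estimation from sampling times}
Let $(X_n)_{n\in\mathbb N}$ be independent random variables with a common
density $f$, mean $\mu>0$ and variance $\sigma^2$, and set
$S_n:=X_1+\dots+X_n$. For a threshold $\D>0$, level-triggered sampling produces
the renewal process
\begin{equation}\label{times}
\tau_n:=\inf\{s>\tau_{n-1}: S_s-S_{\tau_{n-1}}\ge\D\},\qquad \tau_0:=0 .
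\end{equation}
We write $\tau:=\tau_1$ and $N(t):=\max\{n:\tau_n\le t\}$. At time $t$ the
statistician knows only $\tau_1,\dots,\tau_{N(t)}$, so every overshoot is lost.
Fellouris \cite[Theorem 3.2]{fel} proved that
$\hat\mu_t:=\D N(t)/\tau_{N(t)}$ nevertheless matches the sample mean,
\begin{equation}\label{clt}
\sqrt t\,(\hat\mu_t-\mu)\Rightarrow\cN(0,\sigma^2),
\end{equation}
for every step distribution with finite variance, provided that
$\sqrt t\ll\D\ll t$. When the distribution is known up to $\mu$, his overshoot
correction extends this range to $t^{1/4}\ll\D\ll t$ \cite[Theorem 3.3]{fel}.

These results concern particular estimators, and they leave open whether the
restrictions on $\D$ are real. When $\D\ll\sqrt t$ we observe far more than
$\sqrt t$ copies of $\tau$, and we might hope to learn the missing correction
from them. In this paper we determine what can be learned from the sampling
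times.

Let $f$ range over bounded densities with exponential tails, and let
$\D\to\infty$ with $\D=o(t)$. Our main result (Theorem \ref{thm:equiv}) is that,
for each $k\ge2$, the sampling times are asymptotically equivalent in the sense
of Le Cam to $k$ independent Gaussian variables centered at the first $k$
cumulants of $\tau$ \emph{if and only if} $t=o(\D^k)$. After division by $\D$,
and up to an exponentially small term, the $j$th of these variables is
\begin{equation}\label{ladder}
a_j(f)+\frac{b_j(f)}{\D}+\text{noise of order }\sqrt{\D^{j-1}/t},
\end{equation}
where $(a_1,\dots,a_k)$ is a reparametrization of the moments
$m_j:=\Exp[X_1^j]$, $j\le k$. Thus each further factor $\D$ in the horizon
reveals exactly one more moment of $f$. For $j=1$ the signal in (\ref{ladder})
is $(1+\rho/\D)/\mu$, where
\begin{equation}\label{rho}
\rho(f):=\frac{m_2}{2\mu}-W(f),\qquad
W(f):=\sum_{n\ge1}\frac{\Exp[S_n^-]}{n}.
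\end{equation}
Here $\rho$ is the limiting mean overshoot, and $W=\Exp[-\min_{n\ge0}S_n]$ is
the mean stationary waiting time of the queue driven by $(-X_n)$ \cite{asmu}.
The first term of $\rho$ is a function of two moments, whereas no finite number
of moments determines $W$. This has the following consequences.

\begin{enumerate}
\item[(a)] For $k\ge3$ and $t^{1/k}\ll\D\ll t^{1/(k-1)}$, the minimax root mean
square error for $\mu$ over a convex nonparametric class is
$(\omega_k+o(1))/\D$. Here $2\omega_k>0$ is the largest amount by which $\mu W$
can differ between two members of the class that share $k$ moments (Theorem
\ref{thm:minimax}).
\item[(b)] The condition $\D\gg\sqrt t$ is \emph{necessary} for any estimator to
satisfy (\ref{clt}) at every fixed $f$. If $\D=\calo(\sqrt t)$, every estimator
fails at almost every member of a two-parameter family of smooth, nearly
Gaussian densities (Theorem \ref{thm:nec}).
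\item[(c)] In a smooth model with one or two moment parameters, (\ref{clt}) is
attainable however slowly $\D$ grows, so the restriction $\D\gg t^{1/4}$ can be
removed. In general, a third parameter costs a constant factor and further
parameters cost powers of $\D$. We find the optimal variance in each case
(Theorem \ref{thm:par}).
\item[(d)] For nonnegative steps $W=0$. A modified geometric mean of the gaps
$\tau_n-\tau_{n-1}$ then attains (\ref{clt}), without knowledge of $f$, as soon
as $\D$ exceeds a multiple of $\log t$ (Theorem \ref{thm:pos}).
\end{enumerate}

\subsection{Motivation}
The scheme (\ref{times}) and its two-sided version are standard in decentralized
sequential inference \cite{felaos,fm1,fm2,yil}, since a sensor sends one bit at
a time and stores nothing from one message to the next. Lost overshoots are the
main difficulty in discrete time. In these works they are controlled by
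oversampling, by large thresholds or by additional bits. The same observation
model describes the spike times of an integrate-and-fire neuron \cite{gm} and
failure times under cumulative damage \cite{bs}, where the statistician cannot
change the mechanism. We know of no earlier lower bound that quantifies the cost
of the overshoots. The lower bounds for one-bit mean estimation, such as
\cite{kd,ls}, concern a different model in which each observation is quantized
separately.

The closest results that we know are for \emph{deterministic} sampling. Duval
and Hoffmann \cite{dh} and Duval \cite{duval} study compound Poisson processes
observed at widely spaced times. They prove non-estimability and asymptotic
equivalence results, and \cite{duval} uses the idea that jump laws with matching
moments become indistinguishable. A hierarchy of moments also governs
multi-reference alignment at high noise \cite{bnr}. What is particular to our
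problem is that the first moment is confounded with the functional $W$, which
lies outside the hierarchy.

We borrow several tools. Expansions for first-passage times by factorization go
back to Borovkov \cite{bor}, and the asymptotic linearity of renewal cumulants
to Smith \cite{smith}. We need versions that are uniform and Lipschitz in $f$,
so we prove them. The passage from local to global Gaussian approximation
follows Le Cam \cite{lecam}. The link between moment matching and polynomial
approximation of $|x|$ is familiar from \cite{lns,cl}. The estimator in (d)
rests on a form of the harmonic renewal theorem \cite{got,als}.

\subsection{Decentralized parameter estimation}
Suppose that $K$ sensors observe independent walks with the same unknown step
density and report their sampling times to a fusion center. With thresholds much
larger than $\sqrt t$, the center attains the centralized variance
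$\sigma^2/(Kt)$ by averaging the estimators in (\ref{clt}). We show that with
smaller thresholds it can still attain the rate $\sqrt t$ if the thresholds are
\emph{unequal}. The optimal variance is then $\sigma^2/(K_*t)$ for an explicit
$K_*<K-1$, which can be brought arbitrarily close to $K-1$. With the best design,
therefore, the unknown overshoot costs one sensor.

\subsection{Summary}
Section \ref{sec2} is probabilistic. In Subsection \ref{sub21} we expand the
generating function of $\tau$, in Subsection \ref{sub22} we compare the laws of
$\tau$ under two step densities, and in Subsection \ref{sub23} we measure how
far $\rho$ is from being a function of $k$ moments. In Section \ref{sec3} we
prove the equivalence theorem and then (a)--(d). Section \ref{sec4} treats
sensor networks, and Section \ref{sec5} lists what remains open.

\section{Low-rate first-passage theory}\label{sec2}
\subsection{The generating function}\label{sub21}
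Fix $L,\lambda,\mu_0>0$ and let $\cC$ be the convex set of probability densities
with
\[
f(x)\le Le^{-\lambda|x|}\quad\text{for all }x,\qquad \mu(f)\ge\mu_0 .
\]
On $\cC$ each moment is bounded and $\sigma^2$ is bounded away from $0$. The
letters $c,C$ denote positive constants that do not depend on the densities, on
$\D$ or on $t$, and $\D$ is always assumed to be large. We use the bounded metric
$d(f,g):=\|f^{1/4}-g^{1/4}\|_{L^4}$. It satisfies
\begin{equation}\label{metric}
d(f,g)^4\le\|f-g\|_{L^1},\qquad
\|e^{\lambda|x|/2}(f-g)\|_{L^p}\le C\,d(f,g),\quad p=1,2,
\end{equation}
where the second bound follows from
$|f-g|\le4\max(f,g)^{3/4}|f^{1/4}-g^{1/4}|$ and H\"older's inequality. We write
$Q=\Os(\eps)$ if
\[
|Q(f)|\le C\eps\quad\text{and}\quad|Q(f)-Q(g)|\le C\eps\,d(f,g)
\quad\text{for all }f,g\in\cC .
\]

By (\ref{metric}), $M(w):=\Exp[e^{wX_1}]$ and each of its derivatives are
$\Os(1)$ for $|\re w|\le\lambda/4$. Since $M'(0)\ge\mu_0$, there are
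$\beta\in(0,\lambda/4)$ and $q<1$ such that, throughout $\cC$,
\begin{equation}\label{chern}
M(-\beta)\le q,\qquad\text{and hence}\qquad
\Pro(\tau>n)\le\Pro(S_n<\D)\le e^{\beta\D}q^n .
\end{equation}
Moreover, for every $\eps>0$,
\begin{equation}\label{cramer}
\sup_{f\in\cC}\ \sup_{|y|\ge\eps}|M(iy)|<1 .
\end{equation}
Indeed, a fixed bounded interval has probability at least $3/4$. If $c$ is small,
then for all $|y|\ge\eps$ and all real $\alpha$ the part of this interval where
$\cos(yx-\alpha)>1-c$ has length at most $1/(4L)$. Thus $|M(iy)|\le1-c/2$.

\begin{theorem}\label{thm:gen}
There are $r>0$ and functions $A,B$, analytic and $\Os(1)$ on $|s|\le r$, with
$A(0)=B(0)=0$, $M(-A(s))=e^{-s}$ and $B'(0)=\rho/\mu$, such that for $|s|\le r$
\begin{align}
\Exp[e^{s\tau}]&=e^{\D A(s)+B(s)}+s\,\Os(e^{-c\D}),\label{gen1}\\
\log\Exp[e^{s\tau}]&=\D A(s)+B(s)+\Os(e^{-c\D}).\label{gen2}
\end{align}
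For each $r'\in(0,1]$ we also have $\Exp[e^{iy\tau}]=\Os(e^{-c\D})$ when
$r'\le|y|\le\pi$, with constants that depend on $r'$.
\end{theorem}

\begin{proof}
Set
\[
D(z,w):=\sum_{n\ge1}\frac{z^n}{n}\Exp[1-e^{wS_n};S_n<0],\qquad
D_\infty(z):=\sum_{n\ge1}\frac{z^n}{n}\Pro(S_n<0).
\]
By (\ref{metric}), (\ref{chern}), Young's inequality and telescoping, the
function $e^{-\beta x}f^{*n}(x)$ is $\Os(nq^n)$ in both $L^1$ and $L^2$. Hence
$D$ and $D_\infty$ are analytic and $\Os(1)$ for $|z|\le q^{-1/2}$ and
$\re w>-\beta$. By Plancherel's theorem, $D-D_\infty$ and $M$ are $\Os(1)$ in
$L^2$ of any line $\re w=\gamma\in(0,\beta]$. If $|1-zM|\ge c$ on this line, the
same is true of
\[
\Psi(z,w):=\frac{e^{D}}{1-zM}-e^{D_\infty}
=e^{D_\infty}\,\frac{e^{D-D_\infty}-1+zM}{1-zM},
\]
and for fixed $\gamma$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{Ig}
I_\gamma(z):=\frac1{2\pi i}\int_{\re w=\gamma}e^{-w\D}\,\Psi(z,w)\,\frac{dw}{w}
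=\Os(e^{-\gamma\D}).
\end{equation}

Let $0<z<1$, let $G$ be independent of the walk with $\Pro(G\ge n)=z^n$, and set
$\bar S:=\max_{0\le n\le G}S_n$. Then $\Exp[z^\tau]=\Pro(\bar S\ge\D)$.
Spitzer's identity \cite{spitzer} states that, for $\re w\le0$,
\[
\Exp[e^{w\bar S}]=\exp\Big\{\sum_{n\ge1}\frac{z^n}{n}
\big(\Exp[e^{wS_n^+}]-1\big)\Big\}.
\]
It yields $\Pro(\bar S=0)=(1-z)e^{D_\infty}$ and
$\Exp[e^{w\bar S};\bar S>0]=(1-z)\Psi(z,w)$ for imaginary $w$. If
$zM(\gamma)<1$, then $\Exp[e^{\gamma\bar S}]<\infty$ and the last identity
extends to $0\le\re w\le\gamma$. Fourier inversion of the continuous integrable
function $x\mapsto e^{\gamma x}\Pro(\bar S>x^+)$ now gives
\begin{equation}\label{inv}
\Exp[z^\tau]=(1-z)\,I_\gamma(z).
\end{equation}

Choose $\eps<\beta$ so that $|M'(w)-\mu|\le\mu_0/2$ for $|w|\le\eps$. On this
disc,
\begin{equation}\label{inj}
|M(w)-M(w')|\ge\mu_0|w-w'|/2 .
\end{equation}
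By (\ref{cramer}) we can fix $\gamma\in(0,\eps/2)$ so that $|M(w)|\le1-c$ when
$0\le\re w\le\gamma$ and $|w|\ge\eps$. For $r$ small and $|s|\le r$, the
equation $M(w)=e^{-s}$ has exactly one root $\theta=\theta(s)$ in the disc and no
other root in the strip $0\le\re w\le\gamma$. This root is analytic in $s$,
satisfies $|\theta|\le\gamma/2$, and is $\Os(1)$ by (\ref{inj}). Also
$|1-e^sM(w)|\ge c$ on $\re w=\gamma$.

For real $s\in[-r,0)$ we have $\theta>0$, and (\ref{inv}) applies with $z=e^s$ on
the line $\re w=\theta/2$. We move this line to $\re w=\gamma$, which is allowed
because $\Psi$ is bounded away from its pole. The residue at $\theta$ gives
\begin{equation}\label{res}
\Exp[e^{s\tau}]=\frac{M(\theta)-1}{\theta M'(\theta)}\,
e^{D(e^s,\theta)}\,e^{-\theta\D}+(1-e^s)\,I_\gamma(e^s).
\end{equation}
By (\ref{chern}) both sides are analytic on $|s|\le r$, so (\ref{res}) holds
there. This is (\ref{gen1}), with $A:=-\theta$ and with $e^B$ equal to the
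coefficient of $e^{-\theta\D}$. Since $|A|\le\gamma/2$, (\ref{gen2}) follows. As
$s\to0$ we have $\theta\sim-s/\mu$ and
$B=\theta\,(W-m_2/(2\mu))+\calo(s^2)$, so $B'(0)=\rho/\mu$.

Finally, consider the connected set $\{|z|\le1,\ |1-z|\ge r'/2\}$. For $z$ in
this set, $|1-zM(w)|\ge r'/4$ when $w$ is near $0$. Together with (\ref{cramer})
this gives $|1-zM|\ge c$ on a line $\re w=\gamma'$, for a small $\gamma'>0$
depending on $r'$. On that line (\ref{inv}) extends analytically from small
positive $z$ to the whole set, and (\ref{Ig}) proves the last claim.
\end{proof}

Let $\kappa_j=\kappa_j(f)$ be the $j$th cumulant of $\tau$, and set
$a_j:=A^{(j)}(0)$ and $b_j:=B^{(j)}(0)$. By Cauchy's estimates, $a_j$ and $b_j$
are $\Os(1)$ and
\begin{equation}\label{cum}
\kappa_j=\D a_j+b_j+\Os(e^{-c\D}),\qquad
a_1=\frac1\mu,\quad a_2=\frac{\sigma^2}{\mu^3},\quad b_1=\frac\rho\mu .
\end{equation}
Comparing coefficients in $M(-A(s))=e^{-s}$, we see that $m_j$ is a polynomial in
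$1/a_1,a_1,\dots,a_j$, with
\begin{equation}\label{tri}
\partial m_j/\partial a_j=(-1)^j\mu^{j+1}.
\end{equation}
For a given $k$, we write $m=\Phi(a)$ for this relation between the vectors of
the first $k$ coordinates. The map $\Phi$ is smooth and injective on
$\{a_1>0\}$. We call $m^\D(f):=\Phi(\kappa(f)/\D)$ the \emph{apparent moments}
of $f$. From (\ref{cum}),
\begin{equation}\label{app}
m^\D=m+\Os(1/\D),\qquad
m^\D_1=\frac{\D}{\kappa_1}=\mu-\frac{\mu\rho}{\D}+\Os(1/\D^2).
\end{equation}

\subsection{Comparison of two first-passage laws}\label{sub22}
Let $p_f(n):=\Pro_f(\tau=n)$, let $\phi$ be the standard normal density, and let
$H_j(x):=\int(x+iy)^j\phi(y)\,dy$ be the $j$th Hermite polynomial. The next
theorem shows that $p_f$ depends on $f$, to any prescribed order, only through
finitely many cumulants. The factor $d(f,g)$ in its remainder will allow $\D$ to
grow arbitrarily slowly.

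\begin{theorem}\label{thm:comp}
Fix $k\ge2$. For $f,g\in\cC$ set $v:=\sqrt{\kappa_2(f)}$,
$x:=(n-\kappa_1(f))/v$ and $\eta_j:=(\kappa_j(g)-\kappa_j(f))/v^j$. If
$\eta:=\max_{j\le k}|\eta_j|\le1/2$, then
\[
\Big\|\sqrt{p_g}-\sqrt{p_f}
-\frac{\sqrt{p_f}}2\sum_{j=1}^k\frac{\eta_j}{j!}H_j(x)\Big\|_{\ell^2}
\le C\eta\,(\eta+\D^{-1/2})+C\,d(f,g)\,\D^{-(k-1)/2}.
\]
\end{theorem}

\begin{proof}
Let $\Lambda_f(s):=\log\Exp_f[e^{s\tau}]$, which is $\Os(\D)$ on $|s|\le r$, and
let $\Lambda_u:=(1-u)\Lambda_f+u\Lambda_g$ for $0\le u\le1$. For a small
constant $r_1>0$ and a function $\chi$ analytic on $|s|\le r/2$, set
\[
J_u[\chi]:=\frac1{2\pi i}\int_{-ir_1}^{ir_1}\chi(s)\,e^{\Lambda_u(s)-ns}\,ds .
\]
By Fourier inversion and Theorem \ref{thm:gen}, $p_f(n)=J_0[1]+e_f(n)$ and
$p_g(n)=J_1[1]+e_g(n)$, where $e_f(n)=\Os(e^{-c\D})$. We interpolate between
them by the real numbers $p_u:=J_u[1]+(1-u)e_f+ue_g$.

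Suppose first that $|x|\le\D^{1/8}$. Set
\[
v_u^2:=\Lambda_u''(0)=v^2(1+u\eta_2),\qquad
x_u:=\frac{n-\Lambda_u'(0)}{v_u}=\frac{x-u\eta_1}{\sqrt{1+u\eta_2}},
\]
so that $v_u^2\asymp\D$ and $|x_u|\le2\D^{1/8}$. We move the path of integration
to $s=(x_u+iy)/v_u$, $|y|\le r_1v_u$. On this path, if $r_1$ is small enough,
\[
\Lambda_u(s)-ns=-\frac{x_u^2+y^2}{2}+R,\qquad
|R|\le C\,\frac{|x_u|^3+|y|^3}{\sqrt\D}\le1+\frac{y^2}4 .
\]
The same Taylor expansion shows that the two horizontal pieces contribute
$\calo(e^{-c\D}\sup|\chi|)$. This is negligible, since
$\phi(x_u)\ge c\,e^{-2\D^{1/4}}$. Using $|e^R-1|\le|R|e^{|R|}$ we obtain
\begin{align*}
J_u[s^j]&=v_u^{-j-1}\phi(x_u)
\big\{H_j(x_u)+\calo\big((1+|x_u|)^{j+3}\D^{-1/2}\big)\big\},
&&0\le j\le k,\\
|J_u[\chi]|&\le Cv_u^{-k-2}\phi(x_u)(1+|x_u|)^{k+1},
&&\text{if }|\chi(s)|\le|s|^{k+1}.
\end{align*}
In particular $p_u=v_u^{-1}\phi(x_u)\{1+\calo((1+|x_u|)^3\D^{-1/2})\}>0$. Now
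$\partial_up_u=J_u[\Lambda_g-\Lambda_f]+e_g-e_f$, and by Cauchy's estimates
\[
\Lambda_g(s)-\Lambda_f(s)=\sum_{j=1}^k\frac{\eta_j(vs)^j}{j!}
+\calo\big(\D\,d(f,g)\,|s|^{k+1}\big).
\]
Let $\mathcal E$ denote the right-hand side in the theorem. Since
$x_u^2\ge\frac23((|x|-\frac12)^+)^2$, it follows that
\[
\partial_u\sqrt{p_u}=\frac12\sqrt{\frac{\phi(x_u)}{v_u}}\,
\sum_{j=1}^k\frac{\eta_j}{j!}\Big(\frac v{v_u}\Big)^jH_j(x_u)
+\calo\big(\mathcal E\,v^{-1/2}e^{-x^2/8}\big).
\]
Replacing $(x_u,v_u)$ by $(x,v)$ changes the main term by
$\calo(\eta^2v^{-1/2}e^{-x^2/8})$. Replacing $\phi(x)/v$ by $p_f$ then changes
it by $\calo(\eta\D^{-1/2}v^{-1/2}e^{-x^2/8})$. We integrate over $u$ and use
$\sum_nv^{-1}e^{-x^2/4}=\calo(1)$. This proves the bound on $|x|\le\D^{1/8}$.

By Chernoff's inequality, the set $|x|>\D^{1/8}$ has probability at most
$Ce^{-c\D^{1/4}}$ under both $p_f$ and $p_g$. By (\ref{cum}), each moment of $x$
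under $p_f$ is bounded, so the Hermite term has norm $\calo(\eta\D^{-1/2})$ on
this set. Next, $p_f(n)^{1/4}$ is the $L^4$ norm of $(f^{1/4})^{\otimes n}$ over
the subset $\{\tau=n\}$ of $\mathbb R^n$. Minkowski's inequality and telescoping
give $|p_g(n)^{1/4}-p_f(n)^{1/4}|\le n\,d(f,g)$. Therefore
\[
\sum_{|x|>\D^{1/8}}(\sqrt{p_g}-\sqrt{p_f})^2
\le2\,d(f,g)^2\sum_{|x|>\D^{1/8}}n^2(\sqrt{p_f}+\sqrt{p_g}).
\]
We use the Chernoff bound for $n\le C\D$ and (\ref{chern}) for $n>C\D$. The last
sum is then smaller than any power of $1/\D$.
\end{proof}

\subsection{The limiting overshoot and the moments}\label{sub23}
We use two forms of Jackson's theorem \cite[Chapter 7]{dl}. An absolutely
continuous function $F$ on $[-1,1]$ can be approximated by a polynomial of
degree $k\ge2$ to within $Ck^{-2}\|F''\|_\infty$ uniformly, and to within
$Ck^{-2}$ times the total variation of $F'$ in $L^1$.

\begin{lemma}\label{lem:rho}
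Let $k\ge2$. The constants below do not depend on $k$.
\begin{enumerate}
\item[(i)] For each open interval $J\ni0$ there is $h\in C_c^\infty(J)$, with
$|h|\le1$ and $\int x^jh=0$ for $0\le j\le k$, such that
$|\rho(f+\eps h)-\rho(f)|\ge c_J|\eps|/k^2$ whenever $f,f+\eps h\in\cC$.
\item[(ii)] If $f,g\in\cC$ are supported on $[-1,1]$ and share their first $k$
moments, then $|\rho(f)-\rho(g)|\le C/k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f,g\in\cC$ share two moments, and set $f_u:=(1-u)f+ug$. Differentiating the
series (\ref{rho}) in $u$ gives
\begin{equation}\label{infl}
\rho(f)-\rho(g)=\int\big(x^-+U(x)\big)(g-f)(x)\,dx,\qquad
U(x):=\int_0^1\sum_{n\ge1}\Exp_{f_u}[(S_n+x)^-]\,du .
\end{equation}
The bound $f_u^{*n}(y)\le Lq^{n-1}e^{\beta y}$ justifies this computation. It
also shows that $U$, $U'$ and $U''$ are bounded on $[-1,1]$, uniformly in $f,g$.
Part (ii) follows from (\ref{infl}), the $L^1$ form of Jackson's theorem and
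$|f-g|\le L$.

For (i), let $l$ be the even integer with $k<l\le k+2$. On $[-1,1]$ set
$\chi(x):=\operatorname{sign}\sin((l+1)\arccos x)$, and let $\chi=0$ elsewhere.
It is classical that $\chi$ is orthogonal to all polynomials of degree less than
$l$ \cite[Chapter 3]{dl}. Integrating between its sign changes gives
\[
\Big|\int|x|\,\chi(x)\,dx\Big|
=\Big|1+2\sum_{j=1}^{l/2}(-1)^j\cos^2\frac{j\pi}{l+1}\Big|
=\frac12\Big(\sec\frac\pi{l+1}-1\Big)\ge\frac{\pi^2}{4(l+1)^2}.
\]
Let $h_0(x):=\chi(x/\iota)$. As $x^-=(|x|-x)/2$, we have
$|\int x^-h_0|\ge\iota^2/(l+1)^2$. Jackson's theorem on $[-\iota,\iota]$ gives
$|\int Uh_0|\le C\iota^3/k^2$. We fix $\iota<1/2$, independently of $k$, so small
that the second bound is at most half the first and $[-2\iota,2\iota]\subset J$.
Let $h$ be the convolution of $h_0$ with a narrow smooth probability kernel. Then
$|h|\le1$, its moments up to order $k$ vanish, and $\|h-h_0\|_{L^1}$ is as small
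as we wish. The claim follows from (\ref{infl}).
\end{proof}

\section{Low-rate estimation}\label{sec3}
From now on $t\to\infty$ along a sequence of integers, $\D\to\infty$ and
$\D=o(t)$. We denote by $\Pro_f^t$ the law of the data
$(\tau_1,\dots,\tau_{N(t)})$ and by $\|\cdot\|$ the total variation norm. Let
$Y_j$ be the $j$th cumulant of the empirical distribution of the gaps
$T_n:=\tau_n-\tau_{n-1}$, $n\le N(t)$. Statistics may be given any fixed value
when $N(t)=0$. Set
\begin{equation}\label{Z}
\vs_j^2:=\frac{j!\,\kappa_2^j\,\kappa_1}{t}\asymp\frac{\D^{j+1}}t,\qquad
Z_j:=\frac{Y_j-\kappa_j}{\vs_j},\qquad \hat m:=\Phi(Y/\D).
\end{equation}
The first coordinate of $\hat m$ is $\D/Y_1=\hat\mu_t$.

We call a convex class $\cF\subset\cC$ \emph{rich} if there are $f_0\in\cF$ and
an open interval $J\ni0$ with the following properties: $\inf_Jf_0>0$, and for
each $h\in C_c^\infty(J)$ with $\int h=0$ we have $f_0+\eps h\in\cF$ for all
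small $|\eps|$. One example is
\begin{equation}\label{F0}
\cF_0:=\{\text{densities on $[-1,1]$ with $f\le2$ and $\mu\ge1/4$}\}.
\end{equation}
Smoothness constraints are also allowed. Given $k$, we fix
$h_1,\dots,h_k\in C_c^\infty(J)$ with $\int x^ih_j=1_{\{i=j\}}$ for $0\le i\le k$.
By convexity there is $c_0>0$ such that, for $f\in\cF$ and $0<\eps\le1$,
\begin{equation}\label{pert}
f_{\eps,y}:=(1-\eps)f+\eps f_0+\sum_{j=1}^ky_jh_j\in\cF,\qquad|y|\le c_0\eps .
\end{equation}
We take $c_0$ so small that $f_{\eps,y}\ge\eps f_0/2$ on $J$. For fixed $\eps$,
the map $y\mapsto f_{\eps,y}$ is then Lipschitz with respect to $d$.

We will often combine (\ref{app}) with the contraction principle in the following
form. If $F(y)-y$ is $\frac12$-Lipschitz on a ball with center $y_0$ and radius
$R$, then $F$ is injective there, its inverse is $2$-Lipschitz, and its image
contains the ball with center $F(y_0)$ and radius $R/2$.

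\subsection{The equivalent Gaussian experiment}
For $k\ge2$ let $\Qro_f^t:=\bigotimes_{j=1}^k\cN(\kappa_j(f),\vs_j^2(f))$. The
experiments $(\Pro^t_f)$ and $(\Qro_f^t)$ are \emph{asymptotically equivalent} on
$\cF$ if there are Markov kernels $R_t,R_t'$, not depending on $f$, such that
\[
\sup_{f\in\cF}\|\Pro_f^tR_t-\Qro_f^t\|\to0\qquad\text{and}\qquad
\sup_{f\in\cF}\|\Qro_f^tR_t'-\Pro_f^t\|\to0 .
\]
In that case all decision problems with uniformly bounded losses have the same
asymptotic risks in the two experiments.

\begin{theorem}\label{thm:equiv}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] If $t=o(\D^k)$, then $(\Pro^t_f)$ and $(\Qro^t_f)$ are asymptotically
equivalent on $\cC$.
\item[(ii)] Otherwise, they are not asymptotically equivalent on any rich class.
\end{enumerate}
\end{theorem}

We first prove a local version, which places no upper bound on $t$. Let $\xi$ be
a standard normal vector in $\mathbb R^k$, and set
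$\ell_\Gamma(z):=\min\{\Gamma,e^{u\cdot z-|u|^2/2}\}$ for $u\in\mathbb R^k$ and
$\Gamma>0$.

\begin{lemma}\label{lem:lan}
Let $k\ge2$, let $f=f_t$ and $g=g_t$ belong to $\cC$, and define
$Z=(Z_1,\dots,Z_k)$ by (\ref{Z}) with the cumulants of $f$.
\begin{enumerate}
\item[(i)] Under $f$, $Z\Rightarrow\xi$.
\item[(ii)] If $(\kappa_j(g)-\kappa_j(f))/\vs_j\to u_j$ for $j\le k$ and
$t\,d(f,g)^2/\D^k\to0$, then
\[
\limsup_{t}\|\Pro_g^t-\ell_\Gamma(Z)\,\Pro_f^t\|\le1-\Exp[\ell_\Gamma(\xi)].
\]
\end{enumerate}
\end{lemma}

The last bound tends to $0$ as $\Gamma\to\infty$, uniformly for bounded $u$.
Thus, in (ii), the log-likelihood ratio is $u\cdot Z-|u|^2/2+o_P(1)$ under $f$,
and $\|\Pro_g^t-\Pro_f^t\|\to0$ if and only if $u=0$.

\begin{proof}
(i) Let $n:=\lfloor t/\kappa_1\rfloor\to\infty$ and
$x_i:=(T_i-\kappa_1)/\sqrt{\kappa_2}$. By (\ref{cum}), all moments of $x_1$
converge to the standard normal moments. Since $n\kappa_2=\calo(t)$, Chebyshev's
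inequality gives $N(t)/n\to1$ in probability. By Kolmogorov's inequality, the
empirical moments of $(x_i)_{i\le N(t)}$ and of $(x_i)_{i\le n}$ then differ by
$o_P(n^{-1/2})$.

A cumulant is a polynomial in the moments. At the standard normal law, the
influence function of the $j$th cumulant is $H_j$, because
$e^{sx-s^2/2}=\sum_jH_j(x)s^j/j!$. The delta method gives
\begin{equation}\label{lin}
Z_j=\frac1{\sqrt{j!\,n}}\sum_{i\le n}\big(H_j(x_i)-\Exp[H_j(x_i)]\big)+o_P(1).
\end{equation}
Lyapunov's theorem and the orthogonality of the $H_j$ prove (i).

(ii) Set $H:=\sum_ju_jH_j/\sqrt{j!}$. In Theorem \ref{thm:comp} we have
$\sqrt n\,\eta_j\to\sqrt{j!}\,u_j$, and therefore
\[
\big\|\sqrt n\,(\sqrt{p_g}-\sqrt{p_f})-\tfrac12H\sqrt{p_f}\big\|_{\ell^2}\to0 .
\]
Let $\zeta_i:=2(\sqrt{p_g(T_i)/p_f(T_i)}-1)$. Under $f$ it follows that
$\Exp[(\sqrt n\,\zeta_1-H(x_1))^2]\to0$ and
$n\Exp[\zeta_1]=-n\|\sqrt{p_g}-\sqrt{p_f}\|_{\ell^2}^2\to-|u|^2/4$.

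Since $\kappa_1(g)/\kappa_1(f)\to1$, we can choose $n'\sim n$ so that $N(t)<n'$
with probability tending to $1$ under both $f$ and $g$. By (\ref{lin}) and the
uniform integrability of $H(x_1)^2$,
\[
\sum_{i\le n'}\zeta_i=u\cdot Z-\frac{|u|^2}4+o_P(1),\qquad
\sum_{i\le n'}\zeta_i^2=|u|^2+o_P(1),\qquad\max_{i\le n'}|\zeta_i|=o_P(1).
\]
Hence the likelihood ratio $\mathsf L:=\prod_{i\le n'}(1+\zeta_i/2)^2$ of
$(T_1,\dots,T_{n'})$ equals $e^{u\cdot Z-|u|^2/2}+o_P(1)$. The law of this vector
under $g$ dominates $\min(\mathsf L,\Gamma)$ times its law under $f$. The
difference has mass
$1-\Exp_f[\min(\mathsf L,\Gamma)]\to1-\Exp[\ell_\Gamma(\xi)]$. Also
$\Exp_f|\min(\mathsf L,\Gamma)-\ell_\Gamma(Z)|\to0$. On $\{N(t)<n'\}$ the data
are a function of $(T_1,\dots,T_{n'})$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
(i) We divide the $j$th coordinates of $Y$, of $\kappa(f)$ and of the Gaussian
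observation by the known number $(\D^{j+1}/t)^{1/2}$. Call the first two results
$Y'$ and $\vartheta(f)$. Then $\Qro_f^t$ becomes $\cN(\vartheta(f),\Sigma_f)$,
where $\Sigma_f$ is diagonal with entries in $[c,C]$.

Fix $\eps\in(0,1)$ and set $\tilde Y:=Y'+\eps\xi$, with $\xi$ independent of the
data. Let $\tilde\Pro_f$ be the joint law of $\tilde Y$ and the data, let
$\tilde\Qro_f$ be the law of $\tilde Y$, and let $R_f(y,\cdot)$ be the
conditional law of the data given $\tilde Y=y$. Convolution with a Gaussian
density turns weak convergence into convergence in total variation. Applying
Lemma \ref{lem:lan}(i) along subsequences on which $\Sigma_f$ converges, we get
\begin{equation}\label{one}
\limsup_t\,\sup_{f\in\cC}\|\tilde\Qro_f-\Qro^t_f\|\le C\eps .
\end{equation}
This provides the first kernel.

For the second kernel, we claim that for each $b>0$
\[
\gamma(b,\eps):=\limsup_t\sup_{|\vartheta(f)-\vartheta(g)|\le b}
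\|\tilde\Pro_g-\tilde\Qro_g\otimes R_f\|\longrightarrow0
\quad\text{as }\eps\to0 .
\]
Indeed, $d$ is bounded and $t=o(\D^k)$. So every sequence of such pairs has a
subsequence to which Lemma \ref{lem:lan}(ii) applies, with $|u|\le Cb$. Here
$Z=\Sigma_f^{-1/2}(Y'-\vartheta(f))$, and $\ell_\Gamma$ is Lipschitz with
constant $\Gamma|u|$. Hence the measure
$\pi:=\ell_\Gamma(\Sigma_f^{-1/2}(\tilde Y-\vartheta(f)))\,\tilde\Pro_f$
satisfies
\[
\limsup_t\|\tilde\Pro_g-\pi\|\le1-\Exp[\ell_\Gamma(\xi)]+C\,\Gamma b\,\eps .
\]
The conditional kernel of $\pi$ given $\tilde Y$ is $R_f$, so
$\|\tilde\Pro_g-\tilde\Qro_g\otimes R_f\|\le2\|\tilde\Pro_g-\pi\|$. Taking
$\Gamma$ large and then $\eps$ small proves the claim.

Choose a maximal set of densities whose values of $\vartheta$ are at mutual
distance at least $1$. This set is finite for each $t$. Let $f(y)$ be a member
whose value is nearest to $y$, with ties broken in a fixed order. The kernel
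$R'(y,\cdot):=R_{f(y)}(y,\cdot)$ does not depend on the true density $g$. If
$|y-\vartheta(g)|\le b$, then $|\vartheta(f(y))-\vartheta(g)|\le2b+1$, which
leaves at most $(4b+3)^k$ possibilities for $f(y)$. Splitting according to the
value of $f(\tilde Y)$, we obtain
\[
\limsup_t\,\sup_{g\in\cC}\|\tilde\Pro_g-\tilde\Qro_g\otimes R'\|
\le2\,\Pro(C|\xi|>b)+(4b+3)^k\,\gamma(2b+1,\eps).
\]
By this and (\ref{one}), $\limsup_t\sup_g\|\Qro_g^tR'-\Pro_g^t\|$ becomes
arbitrarily small if we take $b$ large and then $\eps$ small. A diagonal choice
of $\eps=\eps_t\to0$ proves (i).

(ii) Pass to a subsequence on which $\D^k=\calo(t)$, so that
$\vs_{k+1}/\D=\calo(1)$. Consider the family $g=f_0+\sum_{j\le k+1}y_jh_j$, which
is (\ref{pert}) with $\eps=1$ and with $k+1$ in place of $k$. Fix a small $u>0$.
By (\ref{app}) and the contraction principle, there is
$y=\calo(u\vs_{k+1}/\D)$ with
\[
\kappa_j(g)=\kappa_j(f_0)\quad(j\le k),\qquad
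\kappa_{k+1}(g)=\kappa_{k+1}(f_0)+u\,\vs_{k+1}.
\]
Then $t\,d(f_0,g)^2/\D^{k+1}=\calo(1/\D)$. By Lemma \ref{lem:lan} with $k+1$ in
place of $k$, $\|\Pro_g^t-\Pro_{f_0}^t\|$ does not tend to $0$. Since
$\Qro_g^t=\Qro_{f_0}^t$, no kernels $R_t'$ can exist.
\end{proof}

\rem{Remarks} (1) By Lemma \ref{lem:lan}(i) and (\ref{cum}),
$\D^2Y_2/Y_1^3\to\sigma^2$ in probability. Thus, for $f\in\cC$, the sampling
times do determine $\sigma$ consistently, and the second stream of messages used
for this purpose in \cite[Subsection 3.5]{fel} is not needed.

(2) In the two-sided scheme, a one-bit message is sent when
$|S_s-S_{\tau_{n-1}}|\ge\D$. Since $e^{-\beta S_n}$ is a supermartingale, this
scheme produces the same data as (\ref{times}) on $[0,t]$, except with
probability at most $te^{-\beta\D}$. Theorem \ref{thm:equiv} therefore holds for
it whenever $\D\ge(2/\beta)\log t$.

\subsection{The minimax risk}
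For a class $\cF\subset\cC$ define
\begin{align*}
\mathcal R_t(\cF)&:=\inf_{\tilde\mu}\sup_{f\in\cF}
\big(\Exp_f[(\tilde\mu-\mu(f))^2]\big)^{1/2},\\
\omega_k(\cF)&:=\tfrac12\sup\big\{\mu(f)\,|W(f)-W(g)|:\
f,g\in\cF,\ m_j(f)=m_j(g)\text{ for }j\le k\big\},
\end{align*}
where the infimum is over all estimators based on the sampling times. For
$k\ge2$ we may replace $W$ by $\rho$ in the definition of $\omega_k$.

\begin{theorem}\label{thm:minimax}
Let $\cF$ be rich and $k\ge3$. Then $\omega_k(\cF)>0$, and
\begin{enumerate}
\item[(i)] if $t=o(\D^k)$, then $\liminf\D\,\mathcal R_t(\cF)\ge\omega_k(\cF)$;
\item[(ii)] if $\D^{k-1}=o(t)$, then
$\limsup\D\,\mathcal R_t(\cF)\le\omega_k(\cF)$.
\end{enumerate}
Consequently $\mathcal R_t(\cF)\sim\omega_k(\cF)/\D$ when
$t^{1/k}\ll\D\ll t^{1/(k-1)}$.
\end{theorem}

\begin{proof}
Positivity follows from Lemma \ref{lem:rho}(i) applied at $f_0$.

(i) Let $f,g\in\cF$ share $k$ moments and fix $\eps\in(0,1)$. Then
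$f':=f_{\eps,0}$ and $g_{\eps,0}$ also share $k$ moments. By (\ref{app}) and the
contraction principle, there is $y=\calo(1/\D)$ such that $g':=g_{\eps,y}$ has
the same apparent moments as $f'$. Thus $\kappa_j(g')=\kappa_j(f')$ for $j\le k$,
and Lemma \ref{lem:lan} gives $\|\Pro^t_{f'}-\Pro^t_{g'}\|\to0$. On the other
hand, (\ref{app}) gives
\[
\D\,\big(\mu(g')-\mu(f')\big)\to\mu(f')\,\big(\rho(g_{\eps,0})-\rho(f')\big).
\]
For any estimator,
$(\tilde\mu-\mu(f'))^2+(\tilde\mu-\mu(g'))^2\ge(\mu(f')-\mu(g'))^2/2$. We
integrate this against $\min(\Pro^t_{f'},\Pro^t_{g'})$, whose mass tends to $1$,
and obtain
\[
\liminf\D\,\mathcal R_t(\cF)\ge\tfrac12\,\mu(f_{\eps,0})\,
|\rho(g_{\eps,0})-\rho(f_{\eps,0})| .
\]
As $\mu$ and $\rho$ are $\Os(1)$, we may let $\eps\to0$ and then take the
supremum over $f,g$.

(ii) Let $C_1$ be an upper bound for $\D/\kappa_1$ on $\cC$, and set
$\bar\mu:=\min(\hat\mu_t,C_1)$. We first show that
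\begin{equation}\label{L2}
\sup_{f\in\cC}\Exp_f[(\bar\mu-\D/\kappa_1)^2]=\calo(1/t).
\end{equation}
With $n_0:=\lfloor t/(2\kappa_1)\rfloor$, Chebyshev's inequality gives
$\Pro(N(t)<n_0)=\calo(1/t)$. On the complementary event,
$|Y_1-\kappa_1|\le\sup_{n\ge n_0}|\tau_n/n-\kappa_1|$. By Doob's inequality for
reversed martingales, this supremum has second moment at most
$4\kappa_2/n_0=\calo(\D^2/t)$. The function $y\mapsto\min(\D/y,C_1)$ is Lipschitz
with constant $C_1^2/\D$, so (\ref{L2}) follows.

Fix a small $\gamma>0$. Let $\hat c$ be the average of the supremum and the
infimum of $\mu\rho$ over $\{g\in\cF:|m(g)-\hat m|\le\gamma\}$, with $\hat c:=0$
if this set is empty. Consider the estimator $\tilde\mu:=\bar\mu+\hat c/\D$.
Since $\D^2=o(t)$, (\ref{app}) and (\ref{L2}) give
\[
\D(\tilde\mu-\mu)=\hat c-\mu\rho+o(1)\quad\text{in $L^2$, uniformly on }\cF .
\]
By Lemma \ref{lem:lan}(i) and $\vs_k/\D\to0$, the event $|\hat m-m(f)|\le\gamma$
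has probability tending to $1$, uniformly in $f$. On this event
$|\hat c-\mu\rho|$ is at most half the supremum of
$|(\mu\rho)(g)-(\mu\rho)(g')|$ over $g,g'\in\cF$ with
$|m(g)-m(g')|\le2\gamma$.

For such a pair take $\eps:=2\gamma/c_0$ and $y:=(1-\eps)(m(g)-m(g'))$. Then
$g_{\eps,0}$ and $g'_{\eps,y}$ belong to $\cF$ and share $k$ moments. By
(\ref{metric}), they are within distance $C\gamma^{1/4}$ of $g$ and $g'$,
respectively. Hence $|\hat c-\mu\rho|\le\omega_k+C\gamma^{1/4}$ on the event
above. Since $\hat c$ is bounded and $\gamma$ is arbitrary, (ii) follows.
\end{proof}

\rem{Remark} For the class (\ref{F0}) we have $\omega_k\asymp k^{-2}$. This
follows from Lemma \ref{lem:rho}, with $f$ uniform on $[-1/4,1]$ and $\eps=1/2$
in part (i). Hence, if $\D=t^\alpha$ with $0<\alpha<1/2$, then for all large $t$
\[
c\,\alpha^2\,t^{-\alpha}\le\mathcal R_t(\cF_0)\le C\,\alpha^2\,t^{-\alpha},
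\]
with $c,C$ independent of $\alpha$. In this range, more frequent sampling makes
the best possible estimator polynomially worse. The error is $o(1/\D)$ if and
only if $\D=t^{o(1)}$.

\subsection{Necessity of the square-root condition}\label{sub33}
A minimax bound does not exclude an estimator that satisfies (\ref{clt}) at each
fixed density, which is the formulation in \cite{fel}. We now exclude this too.

Let $f_0\in\cC$ be bounded below on an open interval $J\ni0$; for instance, $f_0$
may be Gaussian. Let $h_1\in C_c^\infty(J)$ satisfy $\int h_1=0$ and
$\int xh_1=1$, and let $h$ be given by Lemma \ref{lem:rho}(i) with $k=3$. Set
\begin{equation}\label{two}
f_y:=f_0+y_1h_1+y_2h,
\end{equation}
where $y$ ranges over a small open square centered at $0$. By enlarging $\cC$
beforehand, we may assume that it contains this family. Note that
$\mu(f_y)=\mu(f_0)+y_1$ and that $y\mapsto f_y$ is Lipschitz with respect to $d$.

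\begin{theorem}\label{thm:nec}
Let $(\tilde\mu_t)$ be any estimators based on the sampling times.
\begin{enumerate}
\item[(i)] If $\D=\calo(\sqrt t)$, the set of $y$ for which
$\sqrt t(\tilde\mu_t-\mu)\Rightarrow\cN(0,\sigma^2)$ under $f_y$ has Lebesgue
measure zero.
\item[(ii)] If $\D=o(\sqrt t)$, the set of $y$ for which
$\sqrt t(\tilde\mu_t-\mu)$ is tight under $f_y$ has Lebesgue measure zero.
\end{enumerate}
Together with \cite[Theorem 3.2]{fel}, this shows that some estimator satisfies
(\ref{clt}) for every step distribution with positive mean and finite variance
if and only if $\D/\sqrt t\to\infty$.
\end{theorem}

\begin{proof}
Let $E$ be a compact subset of the square with measure $|E|>0$. Choose $\eps_0>0$
so that the $2\eps_0$-neighborhood of $E$ has measure less than $3|E|/2$. By
(\ref{app}), the map $\Pi(y):=(m_1^\D(f_y)-\mu(f_0),\,y_2)$ differs from the
identity by a function whose size and Lipschitz constant are $\calo(1/\D)$. For
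large $\D$ and any $\eps\in(0,\eps_0]$, the sets $\Pi(E)$ and $\Pi(E)+(0,\eps)$
therefore lie in that neighborhood, and each has measure greater than $3|E|/4$.
So they intersect, and there are $y,y'\in E$ with
\[
\kappa_1(f_{y'})=\kappa_1(f_y),\qquad y_2'-y_2=\eps .
\]
By (\ref{app}),
\[
y_1'-y_1=\frac{(\mu\rho)(f_{y'})-(\mu\rho)(f_y)}{\D}
+\calo\Big(\frac{|y'-y|}{\D^2}\Big).
\]
This first gives $|y_1'-y_1|\le C\eps/\D$, and then, by Lemma \ref{lem:rho}(i),
$|y_1'-y_1|\ge c\,\eps/\D$. The first three moments of $f_y$ and $f_{y'}$ differ
by $\calo(\eps/\D)$. By (\ref{cum}), their values of $\kappa_2$ and $\kappa_3$
differ by $\calo(\eps)$.

Take $\eps=B_t\D/\sqrt t\le\eps_0$, where $B_t^2=o(\D)$. Then
$\eps/\vs_2=\calo(B_t/\sqrt\D)$ and $t\,d(f_y,f_{y'})^2/\D^3=\calo(B_t^2/\D)$.
Lemma \ref{lem:lan} applies with $k=3$ and $u=0$, so
\begin{equation}\label{pair}
\|\Pro^t_{f_y}-\Pro^t_{f_{y'}}\|\to0,\qquad
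\sqrt t\,|\mu(f_y)-\mu(f_{y'})|\ge cB_t .
\end{equation}

The sets in the theorem are Borel, because the data take finitely many values,
with probabilities that are continuous in $y$. Suppose that the set in (i) has
positive measure. By Egorov's theorem we can choose $E$ so that the convergence
holds in Kolmogorov distance uniformly on $E$. Let $B_t$ be a small positive
constant. The probability of $\{\tilde\mu_t\le\mu(f_y)\}$ tends to $1/2$ under
$f_y$ and stays away from $1/2$ under $f_{y'}$. This contradicts (\ref{pair}).

If the set in (ii) has positive measure, we can choose $E$ and $b$ so that
$\Pro_{f_y}(\sqrt t\,|\tilde\mu_t-\mu|>b)\le1/4$ for all $t$ and all $y\in E$.
Letting $B_t\to\infty$ slowly, we again contradict (\ref{pair}). For the last
statement, apply (i) along a subsequence on which $\D/\sqrt t$ is bounded.
\end{proof}

\rem{Remark} These lower bounds are caused by the reset in (\ref{times}). A
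sensor that remembers its overshoot, and signals the passages over
$\D,2\D,\dots$, loses only the last overshoot and is not subject to them.

\subsection{Efficient estimation in parametric models}
Let $\{f_m:m\in\Theta\}\subset\cC$ be a model parametrized by its first $k\ge1$
moments, with $\Theta\subset\mathbb R^k$ open and $d(f_m,f_{m'})\le C|m-m'|$.
Locally, the Gaussian family with unknown mean and variance is such a model with
$k=2$, and the curved Gaussian family of \cite{fel} is one with $k=1$. Let $m^*$
solve
\[
m^\D(f_{m^*})=\hat m
\]
whenever a solution exists, and let $\mu_t^*$ be its first coordinate. That is,
we match the first $k$ cumulants of $\tau$ to those of the observed gaps.

For the lower bounds we use the local asymptotic minimax theorem
\cite[Theorem 3.11.5]{vw} in the following form. Suppose that, for $u$ in a
Euclidean subspace, the log-likelihood ratio of $\Pro_{t,u}$ to $\Pro_{t,0}$ is
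$u\cdot Z-|u|^2/2+o_P(1)$, with $Z$ asymptotically standard normal. Suppose also
that $r_t(\mu_{t,u}-\mu_{t,0})\to\nu\cdot u$, with $\nu$ in that subspace. Then
all estimators satisfy
\begin{equation}\label{lam}
\sup_{I\text{ finite}}\ \liminf_t\ \max_{u\in I}\
r_t^2\,\Exp_{t,u}[(\tilde\mu_t-\mu_{t,u})^2]\ge|\nu|^2 .
\end{equation}

\begin{theorem}\label{thm:par}
Fix $m\in\Theta$ and suppose that $\D^{k-1}=o(t)$. If $k\ge3$, assume that
$\rho(f_m)$ is differentiable at $m$ and set $\rho_k:=\partial\rho/\partial m_k$.
If $k\ge4$, assume also that $\rho_k\ne0$. Define
\[
V_t:=\frac{\sigma^2}t\quad\text{if }k\le2,\qquad
V_t:=\frac{\sigma^2+k!\,\sigma^{2k}\rho_k^2\,(\D/\mu)^{k-3}}{t}
\quad\text{if }k\ge3 .
\]
Then $(\mu_t^*-\mu)/\sqrt{V_t}\Rightarrow\cN(0,1)$ under $f_m$. Moreover, for all
estimators and every neighborhood $\Theta'$ of $m$,
\[
\liminf_t\ \sup_{m'\in\Theta'}\Exp_{f_{m'}}[(\tilde\mu_t-m_1')^2]/V_t\ge1 .
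\]
\end{theorem}

\begin{proof}
Set $e_j:=\mu^{j+1}\vs_j/\D$. By (\ref{cum}),
$e_j^2\sim j!\,\sigma^{2j}(\D/\mu)^{j-1}/t$. Thus $e_k\to0$, and $e_i=o(e_j)$ for
$i<j$. By (\ref{tri}) and Lemma \ref{lem:lan}(i),
\[
\hat m_j-m_j^\D=e_j\big((-1)^jZ_j+o_P(1)\big),\qquad j\le k .
\]
By (\ref{app}) and the contraction principle, $m^*$ exists and is unique with
probability tending to $1$, and $m^*-m=\hat m-m^\D+\calo_P(e_k/\D)$. For $k\le2$
we have $e_k/\D=o(e_1)$, so $\mu_t^*-\mu=-e_1Z_1+o_P(e_1)$. For $k\ge3$, the
second part of (\ref{app}) gives
\begin{align*}
\mu_t^*-\mu&=\hat m_1-m_1^\D+\frac{(\mu\rho)(f_{m^*})-(\mu\rho)(f_m)}{\D}
+\calo_P(e_k/\D^2)\\
&=-e_1Z_1+(-1)^k\,\frac{\mu\rho_k\,e_k}{\D}\,Z_k+o_P(e_1+e_k/\D).
\end{align*}
In every case $(\mu_t^*-\mu)/\sqrt{V_t}=\nu\cdot Z+o_P(1)$ for a fixed unit
vector $\nu$. This proves the first claim.

For $u\in\mathbb R^k$, define $m_{t,u}$ by
$\kappa_j(f_{m_{t,u}})=\kappa_j(f_m)+u_j\vs_j$ for $j\le k$. The computation
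above, with $u$ in place of $Z$, shows that $m_{t,u}$ exists for large $t$, that
$|m_{t,u}-m|=\calo(e_k)$, and that $(\mu_{t,u}-\mu)/\sqrt{V_t}\to\nu\cdot u$. The
cumulant $\kappa_{k+1}$ changes by $\calo(\D e_k)=o(\vs_{k+1})$, and
$te_k^2/\D^{k+1}\to0$. So Lemma \ref{lem:lan} applies in dimension $k+1$, with
$u_{k+1}=0$, and (\ref{lam}) gives the second claim.
\end{proof}

\rem{Remark} For $k=3$, the limit of $tV_t$ is $\sigma^2+6\sigma^6\rho_3^2$ for
all $1\ll\D\ll\sqrt t$. A larger threshold reduces the overshoot bias, but it
makes the third moment harder to estimate, and the two effects cancel exactly.

\subsection{Efficient estimation with nonnegative steps}
Let $\psi$ be the digamma function, so that $\psi(n)=-\gamma_E+\sum_{i<n}1/i$
with $\gamma_E$ Euler's constant. We replace the arithmetic mean of the gaps in
$\hat\mu_t$ by a modified geometric mean:
\[
\mu_t^\circ:=\D\,\exp\Big\{-\frac1{N(t)}\sum_{n=1}^{N(t)}\psi(T_n)\Big\}.
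\]

\begin{theorem}\label{thm:pos}
There is a constant $C_0$, depending only on $\cC$, such that if
$C_0\log t\le\D=o(t)$, then
$\sqrt t\,(\mu_t^\circ-\mu)\Rightarrow\cN(0,\sigma^2)$ for every $f\in\cC$
supported on $[0,\infty)$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{harm}
\Exp[\psi(\tau)]=\log(\D/\mu)+\calo(e^{-c\D}).
\end{equation}
Here $D=0$ in (\ref{res}). Regard $\theta$ as a function of $z=e^s\in[z_0,1)$,
where $z_0:=e^{-r}$. From $M(\theta)=1/z$ we get $M'(\theta)\theta'(z)=-1/z^2$,
so (\ref{res}) becomes
\[
\frac{\Exp[z^{\tau-1}]}{1-z}=-\theta'(z)\,\frac{e^{-\D\theta(z)}}{\theta(z)}
+\calo(e^{-c\D}).
\]
The left-hand side is increasing in $z$ and $\theta(z_0)\ge c$, so it is
$\calo(e^{-c\D})$ on $[0,z_0]$. Integration gives
\[
\int_0^z\frac{\Exp[y^{\tau-1}]}{1-y}\,dy
=\int_{\D\theta(z)}^\infty\frac{e^{-y}}y\,dy+\calo(e^{-c\D}).
\]
Let $z\uparrow1$ with $\D$ fixed. The left-hand side is
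$-\log(1-z)-\Exp[\psi(\tau)]-\gamma_E+o(1)$. The integral on the right is
$-\log(\D\theta(z))-\gamma_E+o(1)$. Since $\theta(z)\sim(1-z)/\mu$, we obtain
(\ref{harm}).

Next, write $\psi(T_n)=\psi(\kappa_1)+(T_n-\kappa_1)/\kappa_1+r_n$. On
$\{T_1\ge\kappa_1/2\}$, Taylor's theorem gives
$|r_1|\le C(1+(T_1-\kappa_1)^2)/\D^2$. The complementary event has probability
$\calo(\D^{-4})$, and on it $|r_1|\le C\log\D$. Hence
$\Exp[r_1^2]=\calo(\D^{-2})$. By Kolmogorov's inequality, the average of
$r_n-\Exp[r_n]$ over $n\le N(t)$ is $\calo_P((\D t)^{-1/2})$. With (\ref{harm})
this gives
\[
\log(\mu/\mu_t^\circ)=\frac{\vs_1}{\kappa_1}Z_1+o_P(t^{-1/2})+\calo(e^{-c\D}).
\]
Since $\vs_1/\kappa_1\sim\sigma/(\mu\sqrt t)$, the theorem follows with
$C_0:=1/c$.
\end{proof}

Table \ref{tab} collects the results of this section.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Model & Range of $\D$ & Asymptotic squared error\\ \hline\hline
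any, by \cite{fel} & $\sqrt t\ll\D\ll t$ & $\sigma^2/t$\\ \hline
rich class, $k\ge3$ & $t^{1/k}\ll\D\ll t^{1/(k-1)}$ & $\omega_k^2/\D^2$\\ \hline
nonnegative steps & $C_0\log t\le\D\ll t$ & $\sigma^2/t$\\ \hline
one or two parameters & $1\ll\D\ll t$ & $\sigma^2/t$\\ \hline
$k\ge3$ parameters & $1\ll\D\ll t^{1/(k-1)}$ &
$(\sigma^2+k!\,\sigma^{2k}\rho_k^2(\D/\mu)^{k-3})/t$\\ \hline
\end{tabular}
\caption{Estimation of $\mu$ from the sampling times. The second row gives the
minimax risk, and the other rows give the variance of the limiting normal law.}
\label{tab}
\end{table}

\section{Decentralized parameter estimation}\label{sec4}
Consider $K\ge2$ sensors that observe independent walks with a common step
density $f\in\cC$. Sensor $i$ reports the times (\ref{times}) for the threshold
$\D_i:=\D/w_i$, where $w_1,\dots,w_K$ are fixed positive numbers, not all equal.
Let $\hat\mu_t^i$ be the estimator $\hat\mu_t$ computed from the messages of
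sensor $i$. Let $\mu_t^\dagger$ be the reciprocal of the intercept of the
least-squares line through the points $(w_i,1/\hat\mu_t^i)$, and set
\[
K_*:=K-\frac{(\sum_iw_i)^2}{\sum_iw_i^2}\in(0,K-1).
\]

\begin{theorem}\label{thm:net}
\begin{enumerate}
\item[(i)] There is a constant $C_0$ such that if $C_0\log t\le\D=o(t)$, then
$\sqrt t\,(\mu_t^\dagger-\mu)\Rightarrow\cN(0,\sigma^2/K_*)$ for every $f\in\cC$.
\item[(ii)] If $\D\to\infty$ and $\D=o(\sqrt t)$, then in the family (\ref{two})
all estimators at the fusion center satisfy, for every small $\eps>0$,
\[
\liminf_t\ \sup_{|y|<\eps}\ t\,\Exp_{f_y}[(\tilde\mu_t-\mu(f_y))^2]
\ge\sigma^2(f_0)/K_* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By (\ref{cum}) and Lemma \ref{lem:lan}(i),
\[
\frac1{\hat\mu_t^i}=\frac1\mu+\frac{b_1}{\D}\,w_i
+\frac{\sigma}{\mu^2\sqrt t}\,Z_1^i+o_P(t^{-1/2}),
\]
where $Z_1^1,\dots,Z_1^K$ are independent and asymptotically standard normal.
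The least-squares intercept is a linear functional of the responses. Its
coefficient vector lies in the span of $(1,\dots,1)$ and $(w_1,\dots,w_K)$, and
has squared norm $1/K_*$. The delta method gives the claim.

(ii) Let $\mu$, $\sigma$ and $b_1$ refer to $f_0$. Given real numbers
$\alpha,\alpha'$, choose $y$ so that
\[
\frac1{\mu(f_y)}=\frac1\mu+\frac\alpha{\sqrt t},\qquad
b_1(f_y)=b_1+\frac{\alpha'\D}{\sqrt t}.
\]
The first equation determines $y_1=\calo(t^{-1/2})$. By Lemma \ref{lem:rho}(i)
and the intermediate value theorem, the second then has a solution
$y_2=\calo(\D/\sqrt t)$, which tends to $0$.

By (\ref{cum}), the change in $\kappa_1$ at sensor $i$, divided by the
corresponding $\vs_1$, tends to $u^i:=\mu^2(\alpha+\alpha'w_i)/\sigma$. The
changes in $\kappa_2$ and $\kappa_3$ are $\calo(\D/\sqrt t)=o(\vs_2)$, and
$t\,d(f_0,f_y)^2/\D^3\to0$. By Lemma \ref{lem:lan} and independence, the joint
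log-likelihood ratio is $\sum_i(u^iZ_1^i-(u^i)^2/2)+o_P(1)$. Finally,
$\sqrt t(\mu(f_y)-\mu)\to-\mu^2\alpha$, which is $-\sigma$ times the
least-squares intercept of $(u^i)$. Thus (\ref{lam}) applies with
$|\nu|^2=\sigma^2/K_*$.
\end{proof}

\rem{Remark} The number $K_*$ tends to $0$ as the thresholds become equal. It
tends to $K-1$ when one threshold is made much smaller than all the others. In
that design one sensor measures the overshoot and the remaining $K-1$ measure
the drift.

\section{Conclusions}\label{sec5}
For polynomially growing thresholds, level-triggered sampling reduces a
nonparametric problem to a Gaussian one whose dimension is set by
$\log t/\log\D$. The reduction gives the exact minimax risk for the drift. It
shows that the square-root condition of \cite{fel} is a property of the data,
whereas the fourth-root condition is a property of one estimator.

Our proofs assume a bounded density with exponential tails, a drift bounded away
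from zero and $\D\to\infty$. We have not determined the exact nonparametric rate
when $\D=t^{o(1)}$, nor whether $\mu$ is identifiable from the law of $\tau$ for
one fixed large $\D$. The two-sided scheme with a drift of order $1/\D$ also
remains open.

\end{document}
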